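# The Quantum Query Complexity of Mutual Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to a state-preparation oracle are needed to estimate the mutual incoherence of a dictionary, the largest overlap between two of its $m$ atoms. The best known algorithm reaches additive error $\epsilon$ with $\widetilde O(m/\epsilon)$ queries, while the analogy with element distinctness suggests $m^{2/3}/\epsilon$. We show that the correct exponent is $5/6$. We give an algorithm making $O(m^{5/6}/\epsilon)$ queries, for complex dictionaries of any dimension and at any precision. We also prove that $\Omega\big(m^{5/6}/(\epsilon(\log\log m)^{5/2})\big)$ queries are necessary whenever $\epsilon\le 1/(\sqrt m\ln m)$. The algorithm stores a sparse random set of overlaps in phases and uses copies of the atoms as a reference frame for updating them.

## I. Introduction

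The standard guarantees for greedy sparse recovery depend on one number. A dictionary $D$ of unit vectors $d_1,\dots,d_m$, called atoms, has *mutual incoherence* (also called coherence)
$$\mu(D)=\max_{j\ne k}|\langle d_j,d_k\rangle| ,$$
and Orthogonal Matching Pursuit recovers all signals of sparsity up to about $1/(2\mu)$ [2]. Bellante, Vanerio and Zanero [1] carried this guarantee over to dictionaries whose atoms are prepared by a quantum oracle. Since the user of such an oracle may not know $\mu$, they also showed how to estimate it. Maximum finding over all pairs, with amplitude estimation for each pair, takes $\widetilde O(m/\epsilon)$ queries. They give no lower bound, and we know of no later improvement.

Pairs can usually be found faster than this. Element distinctness takes $\Theta(m^{2/3})$ queries [3, 4], and the same upper bound holds for the closest pair when a query returns a whole point [5]. These algorithms store many items and compare them at no cost. A stored atom, however, is a quantum state, and comparing stored copies to precision $\epsilon$ takes about $1/\epsilon^2$ of them. Amplitude estimation needs only $1/\epsilon$ queries, but it must return to the oracle for every comparison. This leads to the question:

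> *How much of the element distinctness speedup survives when the items are quantum states and the cost must stay linear in $1/\epsilon$?*

Related work on overlaps does not meet this difficulty. It either maximizes the overlap with one fixed vector [6] or averages over pairs [7].

*This work.* We show that, measured in the exponent, exactly half of the speedup survives. We prove (i) a lower bound of $m^{5/6}/\epsilon$, up to a power of $\log\log m$, at high precision (Theorem 2); (ii) an upper bound of $O(m^{5/6}/\epsilon)$ at every precision (Theorem 6); and (iii) a second upper bound showing that the lower bound cannot extend to all precisions (Proposition 12). All results concern queries. We make no claim about gate complexity.

*Outline.* Section III states the problem and summarizes the results. Section IV proves the lower bound. Section V collects the tools for the algorithm, which is built in Section VI. Two auxiliary proofs are in the appendices.

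## II. Notation

We write $[m]=\{1,\dots,m\}$. Inner products are antilinear in the first argument, and $\langle A,B\rangle=\operatorname{tr}A^\dagger B$ for matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A dictionary is a matrix in $\mathbb C^{n\times m}$ with unit columns. The columns of $D,X,Y$ are $d_j,x_j,y_j$. An *edge* is an unordered pair of distinct indices. All implied constants are absolute, and $\widetilde\Theta$ hides powers of $\log m$.

## III. Incoherence estimation

### A. The problem

**Definition 1 (Incoherence estimation).** We are given a unitary with $U_D|j\rangle|0\rangle=|j\rangle|d_j\rangle$, its inverse, and their controlled versions. The task is to output $\mu(D)$ to additive error $\epsilon$ with probability at least $2/3$. We write $Q(m,\epsilon)$ for the number of queries this requires, maximized over the dimension $n$.

This is the access model of [1]. It is convenient to fix the action of the oracle on the remaining inputs. Add a unit vector $e_0$ orthogonal to $\mathbb C^n$ and set
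$$R(d)=I-(e_0-d)(e_0-d)^\dagger,\qquad O_D=\sum_j|j\rangle\langle j|\otimes R(d_j).$$
The reflection $R(d)$ exchanges $e_0$ and $d$, so $O_D$ is itself a dictionary oracle in dimension $n+1$. Conversely, two queries to any $U_D$ implement $O_D$: extend $U_D$ by the identity on $\mathbb C^m\otimes e_0$ and conjugate $I\otimes R(|0\rangle)$ by it. We therefore prove both bounds for $O_D$.

### B. Summary of the results

***The exponent.*** Our two theorems give
$$Q(m,\epsilon)=\widetilde\Theta\big(m^{5/6}/\epsilon\big)\qquad\text{for all }0<\epsilon\le m^{-1/2}.$$
To reach the end of this range, apply Theorem 2 to $\lfloor m/\ln^2m\rfloor$ atoms and pad with known orthogonal ones. The endpoint is a natural precision, since the Welch bound [17] for $m=2n$ is of order $m^{-1/2}$. There the complexity is $\widetilde\Theta(m^{4/3})$, against $\widetilde O(m^{3/2})$ in [1].

***Where it comes from.*** The algorithm keeps about $v$ active atoms and tracks about $\Delta$ overlaps at each. Setting this up, bringing in the two relevant atoms, and bringing in their overlap cost respectively
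$$\frac{v\sqrt\Delta}{\epsilon},\qquad \frac m\epsilon\sqrt{\frac\Delta v},\qquad \frac{m}{\epsilon\sqrt\Delta}.$$
The three terms agree at $v=m^{2/3}$ and $\Delta=m^{1/3}$. The same two scales appear in the lower bound.

***Consequences.*** The recovery condition of [1] at sparsity $K$ compares $\mu$ with a threshold of order $1/K$. It can now be tested, with a constant relative margin, in $O(Km^{5/6})$ queries. For classical data, the largest absolute correlation among $m$ sign vectors of any length can be estimated with $O(m^{5/6}/\epsilon)$ bit queries.

***Earlier techniques.*** Both proofs use the adversary method [8], in Belovs's form for unitary oracles [9]. Loading a sparse random graph, then vertices, then an edge is the pattern of learning graphs for subgraph finding [10, 11]. Handling $\Delta$ numbers at cost $\sqrt\Delta$ through random phases is familiar from gradient estimation [12]. The lower bound stacks one matrix per planted pair, as in [13]. Its weights mirror the square-root recursion in lower bounds for multicollisions and $k$-distinctness [14–16], and its extrapolation step is related to the higher-order differences of [16]. The new ingredients are kernels that let the algorithm update many overlaps between *unknown* states at once, and an adversary that switches between the two ends of the planted edge.

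## IV. Incoherence estimation is harder than element distinctness

**Theorem 2 (Lower bound).** *For all sufficiently large $m$ and all $0<\epsilon\le 1/(\sqrt m\ln m)$,*
$$Q(m,\epsilon)=\Omega\!\left(\frac{m^{5/6}}{\epsilon\,(\log\log m)^{5/2}}\right).$$
*The bound holds already in dimension $m+1$.*

We use the following form of the adversary bound.

**Lemma 3 (Adversary bound [8, 9]).** *Let $\mathcal X,\mathcal Y$ be finite sets of dictionaries and let $\Gamma$ be a nonzero $\mathcal X\times\mathcal Y$ matrix. Let $\Gamma^{(j)}$ be the block matrix with blocks $\Gamma_{XY}\big((x_j-y_j)e_0^\dagger+e_0(x_j-y_j)^\dagger\big)$. Distinguishing $\mathcal X$ from $\mathcal Y$ takes $\Omega(\|\Gamma\|/\max_j\|\Gamma^{(j)}\|)$ queries.*

*Proof.* Reduce the error to $1/16$. Let $\alpha,\alpha'$ be top singular vectors of $\Gamma$, and let $\psi_D$ be the current state of the algorithm on input $D$. The sum $\sum_{X,Y}\bar\alpha_X\Gamma_{XY}\alpha'_Y\langle\psi_X,\psi_Y\rangle$ starts at $\|\Gamma\|$. Splitting the final states according to the output shows that its modulus ends at most $\|\Gamma\|/2$.

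A query changes the sum by at most the norm of the block matrix $\big(\Gamma_{XY}(O_X-O_Y)\big)$. This norm is at most $2\sqrt2\max_j\|\Gamma^{(j)}\|$, because
$$R(x)-R(y)=(x-y)(e_0-y)^\dagger+(e_0-x)(x-y)^\dagger .\qquad\square$$

### A. The hard dictionaries

Set
$$h=\lceil\log_2\log_2m\rceil,\quad q=3(2h+1),\quad\omega=e^{2\pi i/q},\quad\eta=q^2\epsilon,\quad c=\sqrt{1-(m-1)\eta^2}.$$
The assumption on $\epsilon$ gives $c=1-o(1)$. A *table* assigns a symbol $s_{jk}\in\mathbb Z_q$ to each ordered pair $j\ne k$. It defines the atoms
$$d_j=c\,e_j+\eta\sum_{k\ne j}\omega^{s_{jk}}e_k\in\mathbb C^m,$$
whose overlaps are
$$\langle d_j,d_k\rangle=c\eta\big(\omega^{s_{kj}}+\omega^{-s_{jk}}\big)+\eta^2\sum_{l\ne j,k}\omega^{s_{kl}-s_{jl}}.\tag{1}$$

Call the edge $\{j,k\}$ *matched* if $s_{jk}+s_{kj}=0$. A table is *negative* if it has no matched edge and *positive* if it has exactly one. The first term of (1) has modulus $2c\eta$ on a matched edge and at most $2c\eta\cos(\pi/q)$ otherwise. These two values differ by at least $4c\eta/q^2=4c\epsilon$.

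Take a uniform negative table, or a uniform positive table with a prescribed matched edge. Different edges are independent, and each symbol is uniform. So the sum in (1) has independent centred terms. By Hoeffding's inequality, with probability at least $1-1/m$ all these sums have modulus at most $8\sqrt{m\ln m}$. Call such tables *typical*.

For a typical table, the second term of (1) is at most $8q^4\epsilon/\sqrt{\ln m}=o(\epsilon)$. An $\epsilon$-estimate of $\mu$ therefore separates typical positive tables from typical negative ones.

Let $\mathcal H$ and $\mathcal H'$ be the $L^2$ spaces of the uniform probability measures on all negative and all positive tables. The space $\mathcal H$ is a tensor product over edges. On either space, let $z_{jk}$ be multiplication by $\omega^{s_{jk}}$, and define
$$V_j=\sum_{k\ne j}\big(z_{jk}\otimes e_ke_0^\dagger+z_{jk}^\dagger\otimes e_0e_k^\dagger\big),\qquad \partial_jA=V_jA-AV_j .$$
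Here $A$ stands for $A\otimes I$. The map $\partial_j$ obeys the product rule. For $\Gamma:\mathcal H\to\mathcal H'$ we have $\Gamma^{(j)}=\eta\,\partial_j\Gamma$.

### B. Counting the known symbols of an atom

Fix an ordered pair $(j,k)$. In the tensor factor of the edge $\{j,k\}$, let $\mathcal F_r$ be the span of the functions $\omega^{ls_{jk}}f(s_{kj})$ with $|l|\le r$ and $f$ arbitrary. Put $\mathcal F_{-1}=0$. For $0\le r<h$ let $P_r$ project onto $\mathcal F_r\ominus\mathcal F_{r-1}$, and let $P_h$ project onto $\mathcal F_{h-1}^\perp$. Define
$$\Pi_{jk}=P_h,\qquad C_{jk}=\sum_{r=0}^hw_rP_r,\qquad w_0=0,\quad w_r=2^{-2^{h-r}}\ \ (1\le r\le h).$$

Informally, $\Pi_{jk}$ indicates that $s_{jk}$ has been learned by querying atom $j$. We have $\Pi_{jk}\preceq2C_{jk}\preceq I$, and $C_{jk}$ annihilates the constant function. Each $\mathcal F_r$ is invariant under $z_{kj}^{\pm1}$. Hence $C_{jk}$ commutes with all the operators $z^{\pm1}$ except $z_{jk}^{\pm1}$.

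Let $\Delta=m^{1/3}$ and
$$\Phi_j=\sum_{k\ne j}C_{jk},\qquad L_j=(I+\Phi_j/\Delta)^{-1}.$$
Define $L_{j\setminus b}$ in the same way with the term $C_{jb}$ omitted. These operators are soft indicators that atom $j$ is *light*, meaning that fewer than $\Delta$ of its symbols are known.

**Lemma 4 (Lightness changes slowly).** *Let $L$ be $L_j$ or $L_{j\setminus b}$. Then $\partial_kL=0$ for $k\ne j$, and $\|(\partial_jL)\psi\|\le4\Delta^{-1/2}\|L^{1/2}\psi\|$ for every $\psi$.*

*Proof.* The first claim follows from the commutation just noted.

For the second, write $z=z_{jk}$ and $C=C_{jk}$. Since $z^{\pm1}\mathcal F_r\subseteq\mathcal F_{r+1}$, we have $P_{r'}zP_r=0$ when $|r-r'|\ge2$. So $[z,C]$ is the sum of a part that raises $r$ by one and a part that lowers it by one. On the range of $P_r$, their coefficients have modulus at most $w_{r+1}$ and $w_r$ respectively. The weights satisfy $w_{r+1}^2\le w_r+1/m$ for $r<h$, and $w_r^2\le w_r$. It follows that
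$$[z,C]^\dagger[z,C]\preceq4(C+I/m).$$

Let $\Phi$ be the sum defining $L$. Then $\partial_j\Phi=T-T^\dagger$, where $T=\sum_k[z_{jk},C_{jk}]\otimes e_ke_0^\dagger$ runs over the same indices. The bound above gives $T^\dagger T\preceq4(\Phi+I)\preceq4\Delta L^{-1}$, that is, $\|TL^{1/2}\|\le2\sqrt\Delta$. The claim now follows from $\partial_jL=-\Delta^{-1}L(T-T^\dagger)L$ and $\|L\|\le1$. $\square$

### C. Extrapolating to a matched edge

We next predict the values of a function on matched symbols from its values on unmatched ones. For functions on $\mathbb Z_q$, define
$$(\Theta f)(s)=\sum_{\substack{t\in\mathbb Z_q\\ t\equiv1\ (\mathrm{mod}\ 3)}}\theta_t\,f(s+t),\qquad\theta_t=\frac1{2h+1}\sum_{|l|\le h}\omega^{-lt}.$$
Summing over $t$ shows that $\Theta$ multiplies the character $\omega^{ls}$ by $\omega^{l-l'}$, where $l'\in[-h,h]$ is congruent to $l$ modulo $2h+1$. So $\Theta$ is unitary, and it fixes the characters with $|l|\le h$.

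Fix an edge $\{a,b\}$, and let $\Theta_a$ and $\Theta_b$ apply $\Theta$ to the variables $s_{ab}$ and $s_{ba}$. Given a function on unmatched pairs, extend it to $\mathbb Z_q^2$, apply $\Theta_a$, $\Theta_b$ or $\Theta_a\Theta_b$, and restrict the result to matched pairs. Call the three maps $E_a$, $E_b$ and $E_{ab}$.

These maps shift $s_{ab}+s_{ba}$ by an amount congruent to $1$ or $2$ modulo $3$. They therefore read only unmatched pairs, and *the choice of extension does not matter*.

**Lemma 5 (Extrapolation).** *The maps $E_a,E_b,E_{ab}$ have norm at most $\sqrt q$ and send the constant function $\mathbf 1$ to $\mathbf 1$. Moreover $\partial_aE_b=0$, and each $A\in\{\partial_aE_a,\ \partial_aE_{ab},\ E_{ab}-E_b\}$ satisfies $\|A\|\le2\sqrt q$ and $A=A\,\Pi_{ab}$.*

*Proof.* There are $q(q-1)$ unmatched pairs and $q$ matched ones, so extension by zero gives the norm bound. Extension by $1$ gives the claim about $\mathbf 1$.

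Only the term $k=b$ of $V_a$ can fail to commute with the three maps, and this term has norm one. This gives $\|A\|\le2\sqrt q$. Since $\Theta_b$ commutes with $z_{ab}^{\pm1}$, we have $\partial_aE_b=0$.

Now take the spaces $\mathcal F_r$ of the ordered pair $(a,b)$. Any $f\in\mathcal F_h$ has an extension $\tilde f=\sum_{|l|\le h}\omega^{ls_{ab}}f_l(s_{ba})$, which $\Theta_a$ fixes. Hence $E_af$ is the restriction of $\tilde f$, and $E_{ab}f=E_bf$. If $f\in\mathcal F_{h-1}$, choose $\tilde f$ with $|l|\le h-1$. The same reasoning then applies to $z_{ab}^{\pm1}f$ and its extension $z_{ab}^{\pm1}\tilde f$. So $E_a$ and $E_{ab}$ commute with $z_{ab}^{\pm1}$ on $\mathcal F_{h-1}$. Each $A$ thus vanishes on $\mathcal F_{h-1}=\ker\Pi_{ab}$. $\square$

### D. Proof of Theorem 2

**Construction.** We extrapolate through whichever endpoints of the planted edge are light. For an edge $\{a,b\}$, write $L=L_{a\setminus b}$ and $L'=L_{b\setminus a}$, and set
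$$\Gamma_{ab}=E_a\,L(I-L')+E_b\,(I-L)L'+E_{ab}\,LL'.$$
This expression is symmetric in $a$ and $b$. The maps $E$ act on the edge $\{a,b\}$, the operator $L$ on the other edges at $a$, and $L'$ on the other edges at $b$. These are disjoint tensor factors.

To limit the number of atoms that are not light, put
$$\Sigma=\sum_j(I-L_j),\qquad G=(I+\Sigma/\Delta^2)^{-1}.$$
Let $\Gamma\psi$ equal $\Gamma_{ab}G\psi$ on the positive tables whose matched edge is $\{a,b\}$. Thus $\|\Gamma\psi\|^2$ is the average of $\|\Gamma_{ab}G\psi\|^2$ over the $\binom m2$ edges.

**The norm.** We have $\|\Gamma\|\le3\sqrt q$ and $\Gamma\mathbf 1=\mathbf 1$. Testing against the indicators of typical tables shows that the restriction of $\Gamma$ to these tables has norm at least $1-6\sqrt{q/m}\ge1/2$. The restriction does not increase $\|\partial_a\Gamma\|$.

**One query.** Fix $a$. For edges not containing $a$, the operator $V_a$ commutes with the corresponding maps $E$, $L$ and $L'$, so they contribute nothing. For an edge $\{a,b\}$, the product rule gives
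$$\partial_a\Gamma_{ab}=(\partial_aE_a)L(I-L')+(\partial_aE_{ab})LL'+(E_{ab}-E_b)(\partial_aL)L'+E_a(\partial_aL)(I-L').$$
By Lemma 5, each of the first three terms carries the projector $\Pi_{ab}$. This projector commutes with $L$, $L'$ and $\partial_aL$. Lemma 4 then gives
$$\|(\partial_a\Gamma_{ab})\psi\|\le12\sqrt q\,\big\|\Pi_{ab}L_{a\setminus b}^{1/2}\psi\big\|+4\sqrt{q/\Delta}\,\big\|(I-L_{b\setminus a})\psi\big\|.\tag{2}$$

For fixed $j$ the operators $C_{jk}$ commute, and $L_j\preceq L_{j\setminus k}\preceq2L_j$. Therefore
$$\sum_{b\ne a}\Pi_{ab}L_{a\setminus b}\preceq4\Phi_aL_a\preceq4\Delta I,\qquad\sum_{b\ne a}(I-L_{b\setminus a})^2\preceq\Sigma .$$
Apply (2) to $G\psi$, square, and sum over $b$. Since $G\Sigma G\preceq\Delta^2I$, we obtain
$$\sum_{b\ne a}\|(\partial_a\Gamma_{ab})G\psi\|^2=O(q\Delta)\,\|\psi\|^2 .$$

It remains to differentiate $G$. Lemma 4 gives $\partial_a\Sigma=-\partial_aL_a$, so $\|\partial_aG\|\le4\Delta^{-5/2}$. Altogether,
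$$\|\partial_a\Gamma\|=O\!\left(\frac{\sqrt{q\Delta}}m+\frac{\sqrt q}{\Delta^{5/2}}\right)=O\big(\sqrt q\,m^{-5/6}\big).$$

**Conclusion.** Lemma 3 yields $\Omega\big(m^{5/6}/(\eta\sqrt q)\big)=\Omega\big(m^{5/6}/(\epsilon q^{5/2})\big)$ queries, and $q=O(\log\log m)$. $\square$

## V. Quantum algorithms background

Let $\mathcal X,\mathcal Y$ be disjoint sets of dictionaries in $\mathbb C^{n\times m}$. We use two norms on functions $F:\mathcal X\times\mathcal Y\to\mathbb C$. Each is the infimum of $\sup_X\|u_X\|\cdot\sup_Y\|v_Y\|$ over a class of factorizations.

- For $\gamma_2(F)$, we require $F(X,Y)=\langle u_X,v_Y\rangle$.
- For $\mathcal A(F)$, we require $F(X,Y)=\sum_j\langle u_{X,j},(x_j-y_j)\otimes v_{Y,j}\rangle$, where $u_X=\bigoplus_ju_{X,j}$ and $v_Y=\bigoplus_jv_{Y,j}$.

Direct sums show that both satisfy the triangle inequality, including for series and integrals. Tensor products give $\gamma_2(FF')\le\gamma_2(F)\gamma_2(F')$ and $\mathcal A(FF')\le\mathcal A(F)\gamma_2(F')$. If $\mathcal X$ is split into $t$ parts and $\gamma_2(F)\le\delta$ on each, then $\gamma_2(F)\le\sqrt t\,\delta$, by using an orthogonal summand for each part.

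We also use the dual adversary theorem for unitary oracles.

**Fact (Belovs [9, Theorem 11], for Boolean functions).** *Let $\{O_x\}$ be a finite family of unitaries and $f$ a Boolean function on it. Suppose that vectors $\tilde u_x,\tilde v_x$ of squared norm at most $W$ satisfy $\langle\tilde u_x,((O_x-O_y)\otimes I)\tilde v_y\rangle=1_{f(x)\ne f(y)}$ for all $x,y$. Then $f$ can be computed with any fixed error by $O(W)$ controlled queries to $O_x$ and its inverse.*

## VI. The estimation algorithm

**Theorem 6 (Upper bound).** *For all $m\ge2$ and $0<\epsilon<1$, we have $Q(m,\epsilon)=O(m^{5/6}/\epsilon)$.*

It suffices to distinguish, for each threshold $\tau$, the sets
$$\mathcal X=\{X:\mu(X)\ge\tau+\epsilon\},\qquad\mathcal Y=\{Y:\mu(Y)\le\tau\}.$$
Indeed, a test across the middle third of an interval containing $\mu$ lets us discard one of the outer thirds. We continue until the length is at most $\epsilon$. The $k$-th test from the end has gap $\Omega((3/2)^k\epsilon)$, and $O(k)$ repetitions reduce its error to $2^{-k}/3$. The total cost is a constant multiple of the bound for the last test.

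For each $X\in\mathcal X$, fix an edge $\{a,b\}$ with $|\langle x_a,x_b\rangle|\ge\tau+\epsilon$. This splits $\mathcal X$ into fewer than $m^2$ parts $\mathcal X_{ab}$.

**Lemma 7 (From factorizations to algorithms).** *Suppose $1=F+F'$ on $\mathcal X\times\mathcal Y$, where $\gamma_2(F')\le1/(2m)$ on each $\mathcal X_{ab}\times\mathcal Y$. Then $O(\mathcal A(F))$ queries distinguish $\mathcal X$ from $\mathcal Y$.*

*Proof.* We have $\gamma_2(F')\le1/2$ and $1=F\sum_{k\ge0}(F')^k$, so $\mathcal A(1)\le2\mathcal A(F)$. Take a nearly optimal factorization of $1$, scaled so that its two suprema agree. Put
$$u_X=\sum_j|j\rangle\otimes u_{X,j},\qquad v_Y=\sum_j|j\rangle\otimes e_0\otimes v_{Y,j}.$$
Then $\langle u_X,((O_X-O_Y)\otimes I)v_Y\rangle=1$. Since the oracles are Hermitian, the vectors
$$\tilde u_X=u_X\oplus0,\quad\tilde v_X=0\oplus u_X,\quad\tilde u_Y=0\oplus(-v_Y),\quad\tilde v_Y=v_Y\oplus0$$
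satisfy the hypothesis of the Fact on any finite subsets of $\mathcal X$ and $\mathcal Y$. The query bound does not depend on the subsets. Because $O_D$ is uniformly continuous in $D$, the algorithm for sufficiently fine finite nets works on all of $\mathcal X\cup\mathcal Y$. $\square$

### A. Storing atoms and overlaps

For $Z\in\mathbb C^{m\times m}$, define
$$K_Z(X,Y)=\exp\big(\langle X-Y,YZ\rangle-\langle XZ,X-Y\rangle\big).$$
Note that $K_0=1$ and $K_{Z+Z'}=K_ZK_{Z'}$. Call $Z$ *admissible* if $Z+Z^\dagger\succeq0$, and call $j$ *active* in $Z$ if $Z_{jj}\ne0$.

**Lemma 8 (Memory states).** *If $Z$ is admissible, there are unit vectors $\kappa_Z(D)$ with $K_Z(X,Y)=\langle\kappa_Z(X),\kappa_Z(Y)\rangle$.*

*Proof.* Let $M=Z+Z^\dagger$. The exponent of $K_Z$ equals
$$\langle X,YM\rangle-\overline{\langle X,XZ\rangle}-\langle Y,YZ\rangle .\tag{3}$$
So we may take the coherent state $\kappa_Z(D)=e^{-\langle D,DZ\rangle}\bigoplus_{k\ge0}(D\sqrt M)^{\otimes k}/\sqrt{k!}$. It has norm one because $K_Z(D,D)=1$. $\square$

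The Hermitian part of $Z$ describes stored copies of the atoms. The anti-Hermitian part records their overlaps in a phase. The next lemma bounds the cost of moving $Z$ along a random segment.

**Lemma 9 (Cost of a stage).** *Let $\nu$ be a probability measure on matrices with at most $v$ active indices on average. For each $X\in\mathcal X$, let $(Z_0,V)$ be a bounded random pair of matrices whose law may depend on $X$, and put $Z_s=Z_0+sV$. Assume that:*

1. *$V$ has real diagonal, and the law of $(Z_0,V)$ is unchanged when the off-diagonal part of $V$ is multiplied by any fixed phase;*
2. *for $0<s<1$, the matrix $Z_s$ is admissible, and column $j$ of $V$ vanishes unless $j$ is active in $Z_s$;*
3. *for $s$ uniform in $(0,1)$, the law of $Z_s$ is at most $\rho\,\nu$;*
4. *$\mathbb E\|XV\|_F^2\le\ell^2$.*

*Then $\mathcal A(\mathbb EK_{Z_0}-\mathbb EK_{Z_1})\le2\ell\sqrt{\rho v}$.*

*Proof.* *The derivative.* Let $f(V)=\langle XV,X-Y\rangle$ and $g(V)=\langle X-Y,YV\rangle$. The first is antilinear in $V$, the second is linear, and $\frac d{ds}K_{Z_s}=(g(V)-f(V))K_{Z_s}$.

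Split $V$ into its diagonal part $V'$ and its off-diagonal part $V''$. The atoms are unit vectors and $V'$ is real, so $g(V')=-f(V')$. By assumption 1, $\mathbb EK_{Z_0+sV'+se^{i\theta}V''}$ does not depend on $\theta$. Differentiating at $\theta=0$ gives $\mathbb E[(g(V'')+f(V''))K_{Z_s}]=0$ for $s>0$. We can therefore replace $g$ by $-f$ under the expectation. With $s$ uniform,
$$\mathbb EK_{Z_0}-\mathbb EK_{Z_1}=2\,\mathbb E\big[\langle XV,X-Y\rangle\,K_{Z_s}(X,Y)\big].\tag{4}$$

*The factorization.* Let $\varphi_X\le\rho$ be the density of the law of $Z_s$ with respect to $\nu$. Define vector-valued functions in $L^2(\nu)$ by
$$u_{X,j}(Z)=2\varphi_X(Z)\,\mathbb E\big[(XV)_j\,\big|\,Z_s=Z\big]\otimes\kappa_Z(X),\qquad v_{Y,j}(Z)=1_{j\text{ active in }Z}\;\kappa_Z(Y),$$
and set both to zero at inadmissible $Z$. By assumption 2 and Lemma 8, they factorize (4). Jensen's inequality gives $\|u_X\|^2\le4\rho\ell^2$, and $\|v_Y\|^2\le v$. $\square$

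### B. The four stages

Let $\chi$ be a nonzero smooth real radial function on $\mathbb R^4\cong\mathbb C^2$, supported in the ball of radius $1/2$. Let $\sigma$ be the probability density proportional to $|\hat\chi|^2$. It is a radial Schwartz function, and its characteristic function vanishes outside the unit ball.

Set $p=m^{-1/3}$ and $\beta=Cm^{1/6}$, where $C$ is a large constant. A *switch* is a random variable that equals $0$ with probability $1-p$, equals $1$ with probability $p/2$, and is otherwise uniform in $(0,1)$. Draw independently:

- a switch $\lambda_j$ for each atom;
- a switch $t_e$ and a vector $\zeta_e\sim\sigma$ for each edge $e$.

Let $\Lambda=\operatorname{diag}(\lambda_j)$. Let $B$ have zero diagonal and $(B_{jk},B_{kj})=t_e\zeta_e$ for $e=\{j<k\}$. The reference measure $\nu$ is the law of
$$(\beta\Lambda+\Lambda B\Lambda)/\epsilon .$$
It has $pm=m^{2/3}$ active indices on average.

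Now let $X\in\mathcal X_{ab}$ with $a<b$. Let $\Lambda_0$ be $\Lambda$ with its entries at $a$ and $b$ set to zero, and write $\zeta=(\zeta_1,\zeta_2)$ for $\zeta_{\{a,b\}}$. Define
$$\begin{aligned}
\epsilon V_0&=\beta\Lambda_0+\Lambda_0B\Lambda_0,\\
\epsilon V_1&=\beta|a\rangle\langle a|+|a\rangle\langle a|B\Lambda_0+\Lambda_0B|a\rangle\langle a|,\\
\epsilon V_2&=\beta|b\rangle\langle b|+|b\rangle\langle b|B\Lambda_0+\Lambda_0B|b\rangle\langle b|,\\
\epsilon V_3&=\zeta_1|a\rangle\langle b|+\zeta_2|b\rangle\langle a|.
\end{aligned}$$
Stage $i$ is the segment $V_0+\dots+V_{i-1}+sV_i$. The stages set up the memory, load $a$, load $b$, and load the edge between them.

Let $S=\{j\ne a,b:\lambda_j>0\}$. Let $B^0$, $B^1$ and $B^2$ retain the entries of $B$ within $S$, between $a$ and $S$, and between $b$ and $S$, respectively. We condition all four stages on the event
$$\mathcal G:\qquad\|B^0\|,\ \|B^1\|,\ \|B^2\|,\ |\zeta|\ \le\ \beta/4 .$$
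Appendix A shows that $\Pr[\mathcal G]\ge1/2$ when $C$ is large. Let
$$F'(X,Y)=\mathbb E\big[K_{V_0+V_1+V_2+V_3}(X,Y)\,\big|\,\mathcal G\big].$$

**Lemma 10 (Total cost).** $\mathcal A(1-F')=O(m^{5/6}/\epsilon)$.

*Proof.* The function $1-F'$ telescopes over the four stages. We check the assumptions of Lemma 9 for each.

*Phase invariance.* Given $\Lambda$, the variables $B^0,B^1,B^2,\zeta$ are independent. Multiplying any one of them by a phase preserves its law and the event $\mathcal G$. It multiplies the off-diagonal part of the corresponding $V_i$ by that phase and leaves the other $V_i$ unchanged.

*Admissibility.* On $\mathcal G$, every matrix along the path is a nonnegative multiple of some $\beta\Lambda'+\Lambda'B'\Lambda'$, where $0\preceq\Lambda'\preceq I$ is diagonal and the Hermitian part of $B'$ has norm at most $\beta$. The Hermitian part of such a matrix is at least $\beta(\Lambda'-\Lambda'^2)\succeq0$. The condition on the columns of $V_i$ is immediate from the definitions.

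*Densities.* Before conditioning on $\mathcal G$, the law of $Z_s$ in stages 1, 2 and 3 is $\nu$ conditioned on the event in the table below. The same holds in stage 0 if we replace $\nu$ by the law of $sZ$, with $Z\sim\nu$ and $s$ uniform. This replacement does not change the number of active indices. The event for stage $i$ has probability $\Omega(p^i)$.

*Lengths.* Before conditioning on $\mathcal G$, and given $\Lambda$, the off-diagonal entries in one column of $V_i$ are independent and centred. The atoms have norm one, so $\mathbb E\|XV_i\|_F^2=\mathbb E\|V_i\|_F^2$, whatever their overlaps.

Conditioning on $\mathcal G$ increases $\rho$ and $\ell^2$ by a factor of at most two. Up to constants, the parameters are as follows.

| Stage | Event | $\rho$ | $\epsilon^2\ell^2$ |
|---|---|---|---|
| 0 | $\lambda_a=\lambda_b=0$ | $1$ | $\beta^2pm+p^3m^2=O(m)$ |
| 1 | $0<\lambda_a<1,\ \lambda_b=0$ | $m^{1/3}$ | $\beta^2+p^2m=O(m^{1/3})$ |
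| 2 | $\lambda_a=1,\ 0<\lambda_b<1,\ t_{\{a,b\}}=0$ | $m^{2/3}$ | $\beta^2+p^2m=O(m^{1/3})$ |
| 3 | $\lambda_a=\lambda_b=1,\ 0<t_{\{a,b\}}<1$ | $m$ | $O(1)$ |

In every stage $\rho\ell^2=O(m/\epsilon^2)$ and $v=m^{2/3}$. Lemma 9 bounds each stage by $O(m^{5/6}/\epsilon)$. $\square$

### C. The remainder

It remains to show that loading the edge $\{a,b\}$ separates $X$ from every $Y$.

**Lemma 11 (Small remainder).** *If $C$ is large enough, then $\gamma_2(F')\le1/(2m)$ on each $\mathcal X_{ab}\times\mathcal Y$.*

*Proof.* Fix all variables except $\zeta$, consistently with $\mathcal G$, and let $Z=V_0+V_1+V_2$. Make the orthogonal change of variables
$$u=(\zeta_1+\bar\zeta_2)/\sqrt2,\qquad w=(\zeta_1-\bar\zeta_2)/\sqrt2 .$$
Then $V_3=H_u+A_w$, where
$$H_u=\frac{u|a\rangle\langle b|+\bar u|b\rangle\langle a|}{\sqrt2\,\epsilon},\qquad A_w=\frac{w|a\rangle\langle b|-\bar w|b\rangle\langle a|}{\sqrt2\,\epsilon}.$$
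The matrix $A_w$ is anti-Hermitian, so (3) gives
$$K_{A_w}(X,Y)=\exp\big(i\sqrt2\,\operatorname{Im}(w\bar\xi)/\epsilon\big),\qquad\xi=\langle x_a,x_b\rangle-\langle y_a,y_b\rangle .$$

Since $|\xi|\ge\epsilon$, this is a plane wave in $w$ of frequency at least $\sqrt2$. The continuous integrable function $u\mapsto\int\sigma(u,w)K_{A_w}\,dw$ therefore has zero Fourier transform, and so it vanishes. As $K_{Z+V_3}=K_{Z+H_u}K_{A_w}$, the integral of $\sigma K_{Z+V_3}$ over the region $|u|\le\beta/4$ is zero. Hence
$$\int_{|\zeta|\le\beta/4}\sigma\,K_{Z+V_3}=-\int_{|u|\le\beta/4<|\zeta|}\sigma\,K_{Z+V_3}.$$

Admissibility depends only on the Hermitian part. So the argument in Lemma 10 shows that $Z+V_3$ is admissible whenever $|u|\le\beta/4$. By Lemma 8, the right side has $\gamma_2$ norm at most $\Pr[|\zeta|>\beta/4]$. Divide by $\Pr[|\zeta|\le\beta/4]\ge1/2$ and average over the other variables. This gives
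$$\gamma_2(F')\le2\,(4/\beta)^6\,\mathbb E|\zeta|^6=O(C^{-6})/m,$$
which is at most $1/(2m)$ for large $C$. $\square$

*Proof of Theorem 6.* Apply Lemma 7 with $F=1-F'$, using Lemmas 10 and 11. $\square$

### D. Coarse precision

When $\epsilon$ is large, it is cheaper to store enough copies to compare the atoms directly. This recovers the usual element distinctness strategy [3].

**Proposition 12 (Coarse precision).** *For all $m\ge2$ and $0<\epsilon<1$, we have $Q(m,\epsilon)=O(m^{2/3}\epsilon^{-2}\log m)$.*

The proof is in Appendix B. This bound is smaller than that of Theorem 6 once $\epsilon\gg m^{-1/6}\log m$, so Theorem 2 needs some restriction on $\epsilon$.

## VII. Conclusion

The mutual incoherence of $m$ quantum states can be estimated with $O(m^{5/6}/\epsilon)$ queries. In any bound of the form $f(m)/\epsilon$ that holds for all $\epsilon$, the factor $m^{5/6}$ can be lowered by at most a power of $\log\log m$. At high precision, searching for a close pair of quantum states is thus polynomially easier than Grover search over pairs and polynomially harder than the analogy with element distinctness suggests.

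Two questions remain. First, our lower bound does not cover $\epsilon\gg m^{-1/2}$. We conjecture that the smaller of our two upper bounds is optimal there, up to a factor $m^{o(1)}$. Second, the algorithm comes from a dual adversary solution, and we do not know whether its gate count can be brought close to its query count.

## Appendix A: The event $\mathcal G$

We use Seginer's theorem [18]. For a real matrix with independent, identically distributed, centred entries, the expected operator norm is at most an absolute constant times the sum of the expected largest Euclidean row norm and the expected largest Euclidean column norm.

By Markov's inequality, $|S|\le10m^{2/3}$ with probability at least $0.9$. Condition on such an $S$. Split $B^0$ into the real and imaginary parts of its upper and lower triangles. Each piece is distributed as a triangle of an $|S|\times|S|$ matrix $M$ with independent, identically distributed, centred entries, whose absolute moments of orders up to eight are $O(p)$. By Jensen's inequality, the expected norm of the piece is at most $\mathbb E\|M\|$.

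The squared norm of a row or column of $M$ has mean $O(p|S|)=O(m^{1/3})$. Its fourth central moment is $O(p|S|+p^2|S|^2)=O(m^{2/3})$. The expected maximum of these squared norms is therefore
$$O(m^{1/3})+O\big((|S|\,m^{2/3})^{1/4}\big)=O(m^{1/3}).$$
Seginer's theorem now gives $\mathbb E[\|B^0\|\mid S]=O(m^{1/6})$.

We also have $\mathbb E\|B^1\|_F^2=\mathbb E\|B^2\|_F^2=O(p^2m)=O(m^{1/3})$ and $\mathbb E|\zeta|^2=O(1)$. None of these bounds involves $C$. Markov's inequality gives $\Pr[\mathcal G]\ge1/2$ once $C$ is large. $\square$

## Appendix B: Proof of Proposition 12

Let $\beta'=C\epsilon^{-2}\ln m$. Use only three stages, with
$$V_0=\beta'\Lambda_0,\qquad V_1=\beta'|a\rangle\langle a|,\qquad V_2=\beta'|b\rangle\langle b|,$$
and no conditioning. Take $\nu$ to be the law of $\beta'\Lambda$, scaled by $s$ in stage 0 as before. The values of $\rho$ are those in Lemma 10, and $\rho\ell^2=O(\beta'^2m^{2/3})$ in each stage. By Lemma 9 the total cost is $O(\beta'm^{2/3})$.

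On $\mathcal X_{ab}\times\mathcal Y$ the remainder is $(\mathbb EK_{V_0})K_{V_1+V_2}$. The first factor has $\gamma_2$ norm at most one. The second is the inner product of the coherent states $\kappa(D)$ of the vectors $\sqrt{2\beta'}(d_a,d_b)$.

Apply the isometry $(x,y)\mapsto\big(\tfrac12(x+i^ky)\big)_{k=0}^3$ to each particle, and count the particles in each of the four summands. The counts are Poisson with means
$$\beta'\big(1+\operatorname{Re}(i^k\langle d_a,d_b\rangle)\big).$$
For large $C$, the Chernoff bound shows that they determine $\langle d_a,d_b\rangle$ to within $\epsilon/3$, except with probability $\delta=1/(16m^2)$.

So there is an operator $0\preceq P\preceq I$ with $\|\sqrt{I-P}\,\kappa(X)\|^2\le\delta$ and $\|\sqrt P\,\kappa(Y)\|^2\le\delta$ for all $X\in\mathcal X_{ab}$ and $Y\in\mathcal Y$. Inserting $I=P+(I-P)$ into the inner product gives $\gamma_2(K_{V_1+V_2})\le2\sqrt\delta=1/(2m)$. Lemma 7 and the reduction to thresholds complete the proof. $\square$
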